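\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}

\title{An Optimal Localized PAC-Bayesian Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how tight a generalization bound can be if it is computed from the
empirical losses of a set of hypotheses. We first show that the PAC-Bayes-kl
inequality survives when the prior is a Gibbs posterior trained on the same
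sample. Apart from the logarithmic term, the only change is that the odds of the
expected loss are multiplied by $e^{-\beta}$, where $\beta$ is the inverse
temperature of the prior. Minimizing this bound eliminates the Kullback-Leibler
divergence and leaves a one-dimensional criterion. We then prove a second bound,
which counts the hypotheses at every level of empirical loss, and show that for
uniform priors it is optimal at every vector of empirical losses and every
posterior. Optimality holds among all valid bounds, up to $O(\ln n)$ in the
complexity and $O(\sqrt{\ln n/n})$ in the empirical losses. The gain over
PAC-Bayes-kl can stay constant as the sample size $n$ grows. Finally, we show that
empirical losses alone cannot replace cross-validation, and that per-example losses
give a bound that matches it whenever the predictions are stable.
\end{abstract}

\section{Introduction}

A PAC-Bayesian bound certifies the expected loss of a distribution $\rho$ over
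hypotheses in terms of its empirical loss and its Kullback-Leibler (KL) divergence
from a prior $\pi$. \citet{TIWS17} proposed to set the balance between the two
terms by minimizing such a bound, with the aim of dispensing with
cross-validation. Their procedure sees the data only through the empirical losses
of the hypotheses. They observed that no bound had been known to be tight enough
for this purpose, and gave encouraging experiments. Two questions remain. How
tight can a bound computed from the empirical losses be? And is that tight enough
to replace cross-validation?

There have been three main approaches to tighter bounds.
\begin{itemize}
\item One can change the function that compares the empirical loss with the
expected loss. \citet{FBBT21} showed that within the standard proof this can at
best remove the logarithmic term from the PAC-Bayes-kl inequality of \citet{See02}
and \citet{Mau04}.
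\item One can \emph{localize} the prior, that is, move it towards good hypotheses.
Training the prior on separate data \citep{APS06} leaves fewer examples for the
bound. The alternative is a Gibbs prior at inverse temperature $\beta$. The
localized bounds of \citet{Cat07} are the closest predecessors of our first
result, and they lose constant factors in the generalization gap. The bounds of
\citet{LLS13}, \citet{DR18}, and \citet{RKSS20} add a penalty of order $n\beta^2$
to the complexity.
\item One can count only those hypotheses that could have competed with the
selected one. This idea underlies the learning curves of \citet{HKST96}, the shell
bounds of \citet{LM04}, and the winner's curse correction of \citet{ZF24}. In
their distribution-free form these methods use only the marginal law of each
empirical loss.
\end{itemize}

We give a sharp form of the last two approaches. Our first result, the
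\emph{PAC-Bayes-$\beta$ inequality}, takes as its prior the Gibbs posterior
$\rho_\beta\propto\pi e^{-\beta n\hat L}$, trained on the whole sample. One
computes the usual PAC-Bayes-kl bound as if this prior were fixed, with a larger
logarithmic term, and multiplies the odds of the result by $e^\beta$. Minimizing
the bound amounts to minimizing $\logit\hat L(\rho_\lambda)+\lambda$ over
$\lambda$, an expression with no KL term.

Our main result is a second bound, together with a matching lower bound. It rests
on the following fact. If bad hypotheses reach a small empirical loss by luck, then
a much larger and explicitly known number of hypotheses must reach each
intermediate level. This is clear when the hypotheses err independently. We prove
it for every hypothesis class, using only the independence of the examples. We
then show that the empirical losses carry no further information: every expected
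loss that passes this test occurs in a problem with nearly the same empirical
losses.

The improvements are of first order. Take a uniform prior on $e^{0.4n}$
hypotheses, one with empirical loss $0.1$ and the others with empirical loss
$0.5$. As $n\to\infty$ the smallest certified losses are as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
PAC-Bayes-kl & Theorem~\ref{thm:beta} & Theorem~\ref{thm:count} (optimal)\\ \hline
$0.50$ & $0.23$ & $0.10$\\ \hline
\end{tabular}
\end{center}
No argument based on marginal laws can go below $0.5$ here. Since
$\kl(0.1\|0.5)<0.4$, this many fair binomials can be coupled so that, with high
probability, exactly one equals $0.1n$ and the rest are close to $0.5n$.

Section~\ref{sec:review} fixes the notation. Section~\ref{sec:beta} contains the
PAC-Bayes-$\beta$ inequality and its minimization, Section~\ref{sec:count} the
optimal bound, and Section~\ref{sec:lower} the lower bound.
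Section~\ref{sec:cv} returns to cross-validation.

\section{A Brief Review of PAC-Bayesian Analysis}
\label{sec:review}

\subsubsection*{Notation}

The sample $S=(Z_1,\dots,Z_n)$ is drawn i.i.d.\ from an unknown distribution
$\mathcal D$, and $\ell(h,z)\in[0,1]$ is the loss of hypothesis $h$ on example
$z$. We assume that $\ell$ is jointly measurable. The expected and empirical
losses are $L(h)=\E[\ell(h,Z)]$ and $\hat L(h,S)=\frac1n\sum_i\ell(h,Z_i)$, and
$L(\rho)$ and $\hat L(\rho)$ are their averages over $h\sim\rho$. The prior $\pi$
does not depend on $S$. The Gibbs posterior at inverse temperature $\beta\ge0$ is
\[
\rho_\beta(dh)=\frac{e^{-\beta n\hat L(h,S)}\,\pi(dh)}{\Z_\beta},
\qquad \Z_\beta=\E_\pi\big[e^{-\beta n\hat L(h,S)}\big].
\]
We write $\logit p=\ln\frac p{1-p}$, and for real $\beta$ we define
\[
T_\beta(p)=\frac{pe^{-\beta}}{1-p+pe^{-\beta}},
\qquad\text{so that}\qquad \logit T_\beta(p)=\logit p-\beta .
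\]
Then $T_\beta\circ T_\gamma=T_{\beta+\gamma}$, and the slope of $T_\beta$ lies in
$[e^{-|\beta|},e^{|\beta|}]$. For $\beta\ge0$ the map $T_\beta$ is convex and
$0\le p-T_\beta(p)\le\beta/4$.

The binary KL divergence is $\kl(q\|p)$. Its one-sided version $\kl_+(q\|p)$
equals $\kl(q\|p)$ if $q<p$ and $0$ otherwise. It satisfies
\begin{equation}
\label{eq:dual}
\kl_+(q\|p)=\sup_{\eta\ge0}\big\{-\ln(1-p+pe^{-\eta})-\eta q\big\}
=\sup_{\eta\ge0}\int_0^\eta\big(T_\gamma(p)-q\big)\,d\gamma ,
\end{equation}
so it is jointly convex, and nondecreasing in $p$.

\subsubsection*{Change of Measure and the PAC-Bayes-kl Inequality}

For all distributions $\rho,\nu$ and all $f\ge0$,
\begin{equation}
\label{eq:dv}
\E_\rho[f]\le\KL(\rho\|\nu)+\ln\E_\nu[e^f].
\end{equation}
This inequality is deterministic, so $\nu$ may depend on $S$. \citet{Mau04} proved
that $\E[e^{n\kl(\hat L(h,S)\|L(h))}]\le2\sqrt n$ for every fixed $h$. (For $n<8$
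see \citealp{FBBT21}.) Combining this with \eqref{eq:dv} for $\nu=\pi$ gives the
following theorem.

\begin{theorem}[PAC-Bayes-kl Inequality; \citealp{See02,Mau04}]
\label{thm:kl}
With probability at least $1-\delta$, every $\rho$ satisfies
$n\kl(\hat L(\rho)\|L(\rho))\le\KL(\rho\|\pi)+\ln\frac{2\sqrt n}\delta$.
\end{theorem}

The proof exchanges the expectations over $h\sim\pi$ and over $S$. For
$\nu=\rho_\beta$ this step fails, because the normalization $\Z_\beta$ is random
and can be exponentially smaller than its mean.

\section{The PAC-Bayes-$\beta$ Inequality and its Minimization}
\label{sec:beta}

Let $\xi_\beta(n)=(n+1)(3+2\ln n+2\beta)$.

\begin{theorem}[PAC-Bayes-$\beta$ Inequality]
\label{thm:beta}
Fix $\beta\ge0$ and $\delta\in(0,1)$, and let $\xi=\xi_\beta(n)$. With probability
at least $1-\delta$, every $\rho$ satisfies
\begin{equation}
\label{eq:beta}
\kl_+\Big(\hat L(\rho)\,\Big\|\,T_\beta\big(L(\rho)\big)\Big)
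\le\frac{\KL(\rho\|\rho_\beta)+\ln\frac\xi\delta}{n}.
\end{equation}
If $n\ge8$ and $\xi=18n^2\ln^2n$, then with probability at least $1-\delta$ the
inequality holds for all $\rho$ and all $\beta\in[0,\ln n]$ at once.
\end{theorem}

At $\beta=0$ this is the upper bound in Theorem~\ref{thm:kl}, up to the value of
$\xi$.

The proof never compares $\Z_\beta$ with its mean. Instead it compares $S$ with a
partly resampled copy of itself, through a coupling due to \citet{BC89}. Fix
$t\in[0,1]$ and draw $S^\circ\sim\mathcal D^n$. Given $S^\circ$, generate $S$ and
$S'$ independently: each keeps every example of $S^\circ$ with probability
$\sqrt t$ and otherwise replaces it by a fresh draw. We call $(S,S')$ a
\emph{$t$-pair}. The pair is exchangeable and $S\sim\mathcal D^n$. Given $S$, the
examples of $S'$ are independent, and the $i$-th one is $Z_i$ with probability $t$
and a fresh draw otherwise.

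\begin{lemma}
\label{lem:pair}
Let $(S,S')$ be a $t$-pair and let $f\ge0$ be bounded.
\begin{enumerate}
\item[(a)] If $g>0$ and $\E[f(S')\mid S]\le g(S)$, then $\E[f(S)/g(S)]\le1$.
\item[(b)] For $\alpha>0$, the event $\P(f(S')\ge f(S)\mid S)\le\alpha$ has
probability at most $2\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bar f=\E[f(S)\mid S^\circ]$. Given $S^\circ$ the samples $S$ and $S'$
are i.i.d., so $\E[\bar f\mid S]=\E[f(S')\mid S]\le g(S)$. For $\eta>0$, Jensen's
inequality given $S$ yields
\[
1\ge\E\Big[\frac{f(S)}{\bar f+\eta}\Big]\ge\E\Big[\frac{f(S)}{g(S)+\eta}\Big].
\]
Let $\eta\downarrow0$.

(b) This is the argument of \citet{Men94} for averaged $p$-values. The variable
$V=\P(f(S')\ge f(S)\mid S,S^\circ)$ satisfies $\P(V\le v)\le v$ for all $v\ge0$.
Hence $\E[(2\alpha-\E[V\mid S])_+]\le\E[(2\alpha-V)_+]\le2\alpha^2$, and Markov's
inequality gives the claim.
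\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Let $Y(h)=\exp\big(n\kl_+(\hat L(h,S)\|T_\beta(L(h)))\big)$. We will show that
\begin{equation}
\label{eq:moment}
\E\big[\E_{\rho_\beta}[Y(h)]\big]\le\xi_\beta(n).
\end{equation}
For $\beta=0$ this follows from Maurer's bound, so let $\beta>0$. Put
$b=e^\beta-1$ and
\[
w(h,z)=e^{-\beta\ell(h,z)},\qquad \bar w(h)=\E[w(h,Z)],\qquad
s(h)=e^\beta\bar w(h)-1\in[0,b].
\]

\emph{Step 1: undoing the resampling.} For $\theta\ge0$ define
\[
a_\theta(h,z)=(1+\theta)w(h,z)-\theta\bar w(h),\qquad
A_\theta(h,S)=\prod_{i=1}^na_\theta(h,Z_i).
\]
We have $a_\theta\ge e^{-\beta}(1-\theta s)$ and
$\E[a_\theta(h,Z)]=\bar w(h)$. For $t=1/(1+\theta)$ we also have
$ta_\theta+(1-t)\bar w=w$. Therefore, for a $t$-pair,
$\E[A_\theta(h,S')\mid S]=e^{-\beta n\hat L(h,S)}$. Lemma~\ref{lem:pair}(a) with
$g=\Z_\beta$ gives
\begin{equation}
\label{eq:evalue}
\E\Big[\frac{\E_\pi[\one\{\theta s(h)\le1\}\,A_\theta(h,S)]}{\Z_\beta}\Big]\le1 .
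\end{equation}

\emph{Step 2: recovering the binary divergence.} We average over $\theta$, as in
universal portfolios and betting bounds \citep{Cov91,JJKO23}. Fix $h$ with $s>0$
and define $r\in[0,1)$ by $r/(1-r)=(1-\bar w)/s$. By convexity of the exponential,
$\bar w\le1-(1-e^{-\beta})L(h)$. This gives $1-\bar w\ge e^{-\beta}bL(h)$ and
$s\le b(1-L(h))$, and so $r\ge T_\beta(L(h))$.

Let $\theta=v/s$ with $v\in[0,1]$. The ratio
$a_\theta/w=1+\theta-\theta\bar we^{\beta\ell}$ is concave in $\ell$. It equals
$1-v$ at $\ell=1$ and $1+vr/(1-r)$ at $\ell=0$. By concavity and the weighted
AM--GM inequality, with $\hat L=\hat L(h,S)$,
\[
e^{\beta n\hat L}A_{v/s}(h,S)\ge\Lambda(v)^n,\qquad
\Lambda(v)=(1-v)^{\hat L}\Big(1+\frac{vr}{1-r}\Big)^{1-\hat L}.
\]
We have $\Lambda(0)=1$, and if $\hat L<r$ then
$\Lambda(1-\hat L/r)=e^{\kl(\hat L\|r)}$. Hence $\max\Lambda^n\ge Y(h)$. The
function $\Lambda$ is nonnegative and concave, so it lies above the piecewise
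linear function that has the same peak and vanishes at the ends of $[0,1]$. Thus
$\int_0^1\Lambda^n\ge\max\Lambda^n/(n+1)$, and
\begin{equation}
\label{eq:mix}
e^{-\beta n\hat L(h,S)}Y(h)\le(n+1)\,s\int_0^{1/s}A_\theta(h,S)\,d\theta .
\end{equation}

\emph{Step 3: integrating over $h$.} Suppose that $s(h)>1/n$. For $\theta\le1/s$
we have $s\le2/(\theta+1/b)$. By \eqref{eq:mix} and \eqref{eq:evalue}, these
hypotheses contribute at most
\[
(n+1)\int_0^n\frac{2\,d\theta}{\theta+1/b}=2(n+1)\ln(1+nb)\le2(n+1)(\ln n+\beta)
\]
to \eqref{eq:moment}. Suppose next that $s(h)\le1/n$. Then \eqref{eq:mix} gives
\[
\E[e^{-\beta n\hat L(h,S)}Y(h)]\le(n+1)\bar w^n=(n+1)e^{-\beta n}(1+s)^n
\le e(n+1)e^{-\beta n}.
\]
This also holds when $s=0$, since then $\hat L=1$ and $Y=1$ almost surely. As
$\Z_\beta\ge e^{-\beta n}$, these hypotheses contribute at most $e(n+1)$. This
proves \eqref{eq:moment}.

\emph{Step 4: conclusion.} Apply Markov's inequality to \eqref{eq:moment} and use
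\eqref{eq:dv} with $\nu=\rho_\beta$ and $f=\ln Y$. The map
$(q,p)\mapsto\kl_+(q\|T_\beta(p))$ is jointly convex, so Jensen's inequality gives
\eqref{eq:beta}.

For the uniform statement take a union bound over the multiples $\beta'$ of $1/n$
in $[0,\ln n]$. If $\beta'\le\beta\le\beta'+1/n$, then $T_\beta\le T_{\beta'}$ and
$d\rho_\beta/d\rho_{\beta'}\le e$, so that
$\KL(\rho\|\rho_{\beta'})\le\KL(\rho\|\rho_\beta)+1$. Finally,
$e(n\ln n+1)(n+1)(3+4\ln n)\le18n^2\ln^2n$ for $n\ge8$.
\end{proof}

We now minimize the bound. Let $\varepsilon=\frac1n\ln\frac{18n^2\ln^2n}\delta$.
By \eqref{eq:dual}, the uniform version of \eqref{eq:beta} says that for all
$\lambda\ge\beta$
\[
\int_\beta^\lambda T_\gamma(L(\rho))\,d\gamma
\le(\lambda-\beta)\hat L(\rho)+\frac{\KL(\rho\|\rho_\beta)}n+\varepsilon .
\]
The right hand side is convex in $\rho$. It is minimized by $\rho_\lambda$, where
it equals $\frac1n\ln(\Z_\beta/\Z_\lambda)+\varepsilon$. Since
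$\frac d{d\gamma}\ln\Z_\gamma=-n\hat L(\rho_\gamma)$, we obtain for
$p=L(\rho_\lambda)$
\begin{equation}
\label{eq:area}
\int_\beta^\lambda\big(T_\gamma(p)-\hat L(\rho_\gamma)\big)\,d\gamma\le\varepsilon .
\end{equation}
The integrand has the sign of $p-\G(\gamma)$, where
\[
\G(\gamma)=T_{-\gamma}\big(\hat L(\rho_\gamma)\big),\qquad\text{that is,}\qquad
\logit\G(\gamma)=\logit\hat L(\rho_\gamma)+\gamma .
\]
So no choice of $\rho$ and $\beta$ in Theorem~\ref{thm:beta} certifies less than
$\inf\G$. Conversely, every value of $\G$ is nearly a certificate.

\begin{corollary}
\label{cor:G}
Let $n\ge8$. With probability at least $1-\delta$, for all $\beta\in[0,\ln n]$,
\[
L(\rho_\lambda)\le\G(\beta)+\sqrt{e^\beta\varepsilon},\qquad
\text{where }\lambda=\beta+2\sqrt{e^\beta\varepsilon}.
\]
\end{corollary}

\begin{proof}
Let $\eta=\lambda-\beta$ and $p=L(\rho_\lambda)$. Both $T_\gamma(p)$ and
$\hat L(\rho_\gamma)$ are nonincreasing in $\gamma$, so \eqref{eq:area} gives
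$T_\lambda(p)\le\hat L(\rho_\beta)+\varepsilon/\eta$. The map $T_{-\beta}$ is
increasing and $e^\beta$-Lipschitz, so
$p-\eta/4\le T_\eta(p)\le\G(\beta)+e^\beta\varepsilon/\eta$.
\end{proof}

The corollary needs neither a KL divergence nor a partition function, only the
training losses of Gibbs posteriors. It also shows what is lost by minimizing
PAC-Bayes-kl, which corresponds to \eqref{eq:area} with $\beta=0$ and a smaller
$\varepsilon$. Suppose that this minimum is $p_0<1$ and is attained at a finite
$\lambda_0$. Then $\lambda_0$ maximizes the integral in \eqref{eq:area} for
$p=p_0$, so $p_0=\G(\lambda_0)$. The integral is positive, so $\G(\gamma)<p_0$ for
some $\gamma<\lambda_0$. Thus the classical minimizer lies on the curve $\G$, and
it always lies beyond a lower point of that curve.

\section{An Optimal Bound}
\label{sec:count}

Theorem~\ref{thm:beta} sees the competing hypotheses through $\Z_\beta$. The
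optimal bound uses the whole distribution function
\[
F(x)=\pi\{h:\hat L(h,S)\le x\}.
\]
Let $\Gamma=\{0,\frac1n,\dots,1\}$ and
\[
M=\frac{18(n+1)^6}\delta,\qquad
\Delta=\frac{2}{n}\Big(\big\lceil\sqrt{n\ln M}\,\big\rceil+1\Big).
\]
For $q<p<1$ in $\Gamma$ define
\begin{equation}
\label{eq:mu}
\mu(q,p)=\min_{x\in\Gamma,\ q\le x\le p}F(x+\Delta)\,e^{-n(\kl(q\|p)-\kl(x\|p))},
\end{equation}
and for $q\in\Gamma$ and $a>0$ define
\[
U(q,a)=\max\Big(\{q\}\cup\{p\in\Gamma:\ q<p<1,\ a\le M\mu(q,p)\}\Big).
\]
Let $q_h$ be $\hat L(h,S)$ rounded up to $\Gamma$.

\begin{theorem}
\label{thm:count}
For any $\delta\in(0,1)$, with probability at least $1-\delta$, every
$\rho\ll\pi$ satisfies
\begin{equation}
\label{eq:count}
L(\rho)\le\mathcal U(\rho)+\frac2n,\qquad\text{where}\quad
\mathcal U(\rho)=\E_{h\sim\rho}\Big[U\Big(q_h,\ 1\Big/\frac{d\rho}{d\pi}(h)\Big)\Big].
\end{equation}
\end{theorem}

In words, suppose that hypotheses of prior mass $a$ have empirical loss $q$. Their
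expected loss can be $p$ only if, at \emph{every} level $x$ between $q$ and $p$,
the observed mass is at least about $ae^{n(\kl(q\|p)-\kl(x\|p))}$. Taking $x=p$
and $F\le1$ gives the pointwise form of PAC-Bayes-kl \citep{BF07}. Taking $x=p$
and keeping $F$ gives a shell bound. The constraints with $x<p$ are the new ones.
They resemble the conditional $p$-values that \citet{ZSS19} use for independent
tests, but they require no assumption on the dependence between hypotheses.

Let $p_h$ be the largest element of $\Gamma\setminus\{1\}$ not exceeding $L(h)$.
The core of the proof is the next lemma, which we prove in
Appendix~\ref{app:cells}.

\begin{lemma}
\label{lem:cells}
With probability at least $1-\delta$, for all $q<p<1$ in $\Gamma$,
\[
\pi\{h:q_h=q,\ p_h=p\}\le\frac{M\mu(q,p)}{(n+1)^3}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Assume the event of Lemma~\ref{lem:cells} and write
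$a_h=1/\frac{d\rho}{d\pi}(h)$. Call $h$ bad if $p_h>U(q_h,a_h)$. A bad $h$ has
$q_h<p_h$ and $a_h>M\mu(q_h,p_h)$. Consider the bad hypotheses with given values
$q_h=q$ and $p_h=p$. If $\mu(q,p)=0$, they form a null set. Otherwise
$d\rho/d\pi<1/(M\mu(q,p))$ on this set, so its $\rho$-mass is at most
$(n+1)^{-3}$. There are at most $(n+1)^2$ pairs $(q,p)$, so the bad hypotheses
have $\rho$-mass at most $1/n$. Every other hypothesis satisfies
$L(h)\le p_h+1/n\le U(q_h,a_h)+1/n$.
\end{proof}

The quantity $\mu(q,p)$ is nondecreasing in $q$, and hence so is $U(q,a)$. The
prior conditioned on $\{\hat L\le q\}$ therefore has
$\mathcal U\le U(q,F(q))$. A search over $q$ thus certifies the expected loss
$U^*+2/n$, where
\[
U^*=\min\{U(q,F(q)):q\in\Gamma,\ F(q)>0\}.
\]

\section{Construction of a Matching Lower Bound}
\label{sec:lower}

We take the zero-one loss and a uniform prior on finitely many hypotheses, as in
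the experiments of \citet{TIWS17}. Fix $n$ and $\delta\le1/2$. The empirical
losses of $m$ hypotheses form a vector $v\in\Gamma^m$. Let
$N_v(y)=|\{h:v_h\le y\}|$. We write $\mathcal U_v(\rho)$ and $U_v^*$ for the
quantities of Section~\ref{sec:count} computed from $F=N_v/m$.

A \emph{valid bound} is any function $B(v,\rho)$, defined for all $m$, such that
in every classification problem, with probability at least $1-\delta$, all $\rho$
satisfy $L(\rho)\le B(v,\rho)$ at the observed vector $v$. We assume no
monotonicity, continuity, or symmetry. Such a function can be made artificially
small at isolated vectors, so bounds must be compared on neighborhoods. We call
$v'$ a \emph{small extension} of $v$ if it is obtained from $v$ by adding
coordinates and reordering, and
\begin{equation}
\label{eq:ext}
N_{v'}(y)\le M^3N_v(y+\Delta)\qquad\text{for all }y\in\Gamma .
\end{equation}
A posterior $\rho$ is carried over to $v'$ with zero weight on the new
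coordinates. Its empirical loss does not change, and its KL divergence from the
uniform prior grows by at most $3\ln M=O(\ln(n/\delta))$.

\begin{theorem}[Optimality]
\label{thm:lower}
Let $m\ge1$ and $v\in\Gamma^m$ be arbitrary.
\begin{enumerate}
\item[(i)] For every valid bound $B$ and every posterior $\rho$ there is a small
extension $v'$ of $v$ with $B(v',\rho)\ge\mathcal U_v(\rho)$.
\item[(ii)] Let $C$ be a function of the empirical losses that, in every problem,
is at least $\min_hL(h)$ with probability at least $1-\delta$. Then there is a
small extension $v'$ of $v$ with $C(v')\ge U_v^*$.
\end{enumerate}
\end{theorem}

Part (i) matches Theorem~\ref{thm:count} at every input. Part (ii) covers
algorithms that certify only the posterior they select, and shows that the search
over $q$ above finds the best possible certificate.

\begin{proof}
We first assign a target loss $p(h)\ge v_h$ to every coordinate. For (i) let
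$p(h)=U(v_h,1/(m\rho(h)))$ if $\rho(h)>0$, and $p(h)=v_h$ otherwise. For (ii) let
$p(h)=U(v_h,F(v_h))$. Group the coordinates by the pair $(q,p)=(v_h,p(h))$. There
are at most $(n+1)^2$ groups. The size $c$ of a group satisfies $c\le N_v(q)$ and
\begin{equation}
\label{eq:size}
c\,e^{n(\kl(q\|p)-\kl(x\|p))}\le MN_v(x+\Delta)\qquad
\text{for all }x\in\Gamma\cap[q,p].
\end{equation}
This is clear if $p=q$. If $p>q$, it is equivalent to $c\le mM\mu(q,p)$. In case
(i) that holds because each member has $\rho(h)\ge1/(mM\mu(q,p))$. In case (ii) it
holds because $c\le mF(q)$ and $F(q)\le M\mu(q,p)$.

The problem we construct is a union of random energy models \citep{Der81}. For
each group take $\lceil4(n+1)^3e^{n\kl(q\|p)}\rceil$ \emph{prototypes}, each
erring with probability $p$, independently of all other prototypes. Put $c$ copies
of each prototype into the hypothesis class. Concretely, the label is always $0$,
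the input is a bit vector with one coordinate per hypothesis, and each hypothesis
outputs its coordinate.

We use two standard estimates for $X\sim\mathrm{Bin}(n,p)$ and $q,y\in\Gamma$:
\[
\P(X=nq)\ge\frac{e^{-n\kl(q\|p)}}{n+1},\qquad \P(X\le ny)\le e^{-n\kl_+(y\|p)} .
\]
By the first, every group has a prototype with empirical loss exactly $q$, except
with probability $(n+1)^2e^{-4(n+1)^2}<1/8$. By the second, Markov's inequality,
and a union bound, the following holds except with probability $1/4$. For every
group and every $y\in\Gamma$, the number of prototypes with empirical loss at most
$y$ is at most
\begin{equation}
\label{eq:proto}
4(n+1)^3\cdot5(n+1)^3\,e^{n(\kl(q\|p)-\kl_+(y\|p))}
\le Me^{n(\kl(q\|p)-\kl_+(y\|p))}.
\end{equation}
Since $1/8+1/4+\delta<1$, there is a sample on which both events occur and the
guarantee of $B$ (or of $C$) holds. Let $v'$ be its vector of empirical losses. In
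each group choose a prototype with empirical loss $q$, and identify its $c$ copies
with the original coordinates of the group. Then $v'$ contains $v$.

To verify \eqref{eq:ext}, we bound the contribution of one group to $N_{v'}(y)$.
\begin{itemize}
\item If $y\ge q$, then \eqref{eq:proto} and \eqref{eq:size} with $x=\min\{y,p\}$
bound it by $M^2N_v(y+\Delta)$.
\item If $q-\Delta\le y<q$, it is at most $Mc\le MN_v(y+\Delta)$.
\item If $y<q-\Delta$, then $\kl(y\|p)-\kl(q\|p)\ge\kl(y\|q)\ge2\Delta^2$. So
\eqref{eq:proto} is at most $M^{-7}<1$, and the contribution is zero.
\end{itemize}
Summing over the groups gives \eqref{eq:ext}.

The original coordinate $h$ now has expected loss $p(h)$. In case (i) this gives
$B(v',\rho)\ge L(\rho)=\mathcal U_v(\rho)$. In case (ii) every hypothesis of the
problem has expected loss at least $U_v^*$, so $C(v')\ge U_v^*$.
\end{proof}

\section{Comparison with Cross-Validation}
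\label{sec:cv}

Even an optimal bound cannot tune $\lambda$ well in every problem if it sees only
the empirical losses. \citet{KMNR97} found the same obstacle for penalty-based
model selection.

\begin{proposition}
\label{prop:sep}
For each $n$ there is a prior with the following property. Every rule that maps
the empirical losses to a posterior $\rho$ has
$\E[L(\rho)-\inf_\lambda L(\rho_\lambda)]\ge1/8-o(1)$ in some problem.
\end{proposition}

\begin{proof}
Give prior mass $1/2$ to a hypothesis $h_0$ and spread the rest evenly over $n2^n$
others. In problem $A$ the loss of $h_0$ is always $1/4$, and the other losses are
independent fair coins. In problem $B_v$ each $h$ has constant loss $v_h$. Draw
$v$ as the vector of empirical losses in $A$. The input of the rule then has the
same law in $A$ and in $B_v$. Let $u$ be the expected mass it gives to $h_0$.

In $A$ the rule has expected loss $1/2-u/4$. The posterior $\rho_1$ puts expected
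mass at most $(e^{1/4}(1+e^{-1})/2)^n=o(1)$ outside $h_0$, so the regret is at
least $(1-u)/4-o(1)$. In $B_v$ we have $\inf_\lambda L(\rho_\lambda)=\min_hv_h$,
which is zero except with probability $e^{-n}$. So the regret averaged over $v$ is
at least $u/4-o(1)$. One of the two regrets is at least $1/8-o(1)$.
\end{proof}

Per-example losses supply the missing information. Fix $\lambda\ge0$ and
$1\le k\le n$. Let $\rho'\propto\pi\exp(-\lambda\sum_{i>k}\ell(h,Z_i))$ be trained
without the first $k$ examples, and let $g(z)=\E_{\rho'}[\ell(h,z)]$. For $i\le k$
put
\[
g_i=g(Z_i),\qquad u_i=T_{-\lambda}\big(\E_{\rho_\lambda}[\ell(h,Z_i)]\big).
\]
The average of the $g_i$ is the hold-out estimate. For the zero-one loss, $u_i$ is
exactly the leave-one-out loss on $Z_i$, because adding $Z_i$ to the sample
multiplies the posterior odds of an error on it by $e^{-\lambda}$.

\begin{theorem}
\label{thm:refit}
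Fix an integer $K\ge1$ and let $H=\ln(2K\xi_\lambda(k)/\delta)$. With probability
at least $1-\delta$,
\[
L(\rho_\lambda)\le\frac1k\sum_{i\le k}g_i
+\frac{e^{2\lambda}}k\sum_{i\le k}(u_i-g_i)_+
+\frac1K+(1+e^\lambda)\sqrt{\frac{KH}{2k}} .
\]
\end{theorem}

The proof, in Appendix~\ref{app:refit}, applies Theorem~\ref{thm:beta} separately
to examples of similar difficulty. The bound concerns the posterior trained on the
\emph{whole} sample, holds for every prior, and has no complexity term. For
$K=\lceil k^{1/3}\rceil$ and fixed $\lambda$ its last two terms are
$O(k^{-1/3}\sqrt{\ln(k/\delta)})$.

For the zero-one loss, suppose that adding $k-1$ or $k$ examples to the training
set of $\rho'$ changes $g(Z)$ at a fresh $Z$ by at most $\eta$ in mean absolute
value. Then the mean of the bound exceeds $\E[L(\rho_\lambda)]$ by at most
$(1+e^{2\lambda})\eta$ plus those two terms. So the bound is asymptotically exact
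when the predictions are stable, and it stays valid when they are not.

\section{Conclusion}

A Gibbs posterior can serve as the prior in the PAC-Bayes-kl inequality at the
price of a factor $e^\beta$ in the odds. Counting competitors at every level of
empirical loss gives a bound that no function of the empirical losses can improve,
up to lower-order perturbations. Both results come from comparing the sample with
a partly resampled copy of itself.

Several points are left open. We have not optimized the logarithmic terms or run
experiments, and Theorem~\ref{thm:count} needs large samples before its advantage
shows. The lower bound is proved for uniform priors. Our results apply to
hypotheses trained on one part of the data and validated on another, but not to
the overlapping subsamples of \citet{TIWS17}. The optimal bound given all
per-example losses is unknown.

\appendix

\section{Proof of Lemma~\ref{lem:cells}}
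\label{app:cells}

Fix $q\le x\le p$ in $\Gamma$ with $q<p<1$. Let $D=\Delta/2$ and
$y=\min\{x+D,p\}$. Choose $t\in[0,1]$ with $y=tq+(1-t)p$, and let $(S,S')$ be a
$t$-pair. Define
\[
Q(S)=\{h:p_h=p,\ q-\tfrac1n<\hat L(h,S)\le q\},\qquad
W(S)=\{h:p_h=p,\ |\hat L(h,S)-y|\le D\},
\]
\[
f(S)=\pi(Q(S)),\qquad \nu(S)=F(x+\Delta)\,e^{-n(\kl(q\|p)-\kl(x\|p))},
\]
where $F$ is computed on $S$. We show that most of $Q(S')$ comes from $W(S)$, that
little of $W(S)$ can reach $Q(S')$, and that $f(S)$ is rarely an outlier relative
to $f(S')$.

\emph{From $S'$ to $S$.} Condition on $S'$ and let $h\in Q(S')$. Then
$\hat L(h,S)$ is an average of $n$ independent variables in $[0,1]$. Its mean is
$t\hat L(h,S')+(1-t)L(h)$, which is within $1/n$ of $y$. Since
$D-1/n\ge\sqrt{\ln M/n}$, Hoeffding's inequality gives
$\P(h\notin W(S)\mid S')\le2/M^2$. By Markov's inequality the event
\[
E=\big\{\pi(Q(S')\setminus W(S))>f(S')/2\big\}
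\]
has probability at most $4/M^2$.

\emph{From $S$ to $S'$.} For $0\le u\le p$ and $l\in[0,1]$ let
\[
\phi_u(l)=\Big(\frac up\Big)^{l}\Big(\frac{1-u}{1-p}\Big)^{1-l},
\]
with $0^0=1$. This function is nonincreasing in $l$. Condition on $S$ and let
$h\in W(S)$. If $\hat L(h,S')\le q$, then
$\prod_i\phi_q(\ell(h,Z_i'))\ge e^{n\kl(q\|p)}$. By the AM--GM inequality and
$L(h)\ge p$,
\[
\E[\phi_q(\ell(h,Z))]\le L(h)\frac qp+(1-L(h))\frac{1-q}{1-p}\le1 .
\]
H\"older's inequality gives $t\phi_q(l)+1-t\le\phi_y(l)$. Hence
$\E[\phi_q(\ell(h,Z_i'))\mid S]\le\phi_y(\ell(h,Z_i))$. By conditional
independence and Markov's inequality,
\[
\P(\hat L(h,S')\le q\mid S)\le e^{-n\kl(q\|p)}\,\phi_y(\hat L(h,S))^n .
\]
If $y=p$, then $\phi_y=1$. Otherwise $y=x+D$, so $\hat L(h,S)\ge x$ and
$\phi_y(\hat L(h,S))\le\phi_y(x)=e^{\kl(x\|p)-\kl(x\|y)}$. In both cases the last
factor is at most $e^{n\kl(x\|p)}$. Also $\pi(W(S))\le F(y+D)\le F(x+\Delta)$.
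Therefore
\begin{equation}
\label{eq:forward}
\E\big[\pi(Q(S')\cap W(S))\mid S\big]\le\nu(S).
\end{equation}

\emph{Comparing $f(S)$ with $f(S')$.} Let $\alpha=\delta/(3(n+1)^3)$. By
Lemma~\ref{lem:pair}(b), $\P(f(S')\ge f(S)\mid S)>\alpha$ except with probability
$2\alpha$. By Markov's inequality, $\P(E\mid S)\le\alpha/3$ except with
probability $12/(M^2\alpha)\le\alpha$. By \eqref{eq:forward}, the conditional
probability that $\pi(Q(S')\cap W(S))>3\nu(S)/\alpha$ is at most $\alpha/3$.

So, outside a set of samples $S$ of probability $3\alpha$, there is an outcome
$S'$ for which $f(S')\ge f(S)$ and neither of the last two events occurs. For this
outcome
\[
f(S)\le f(S')\le2\pi(Q(S')\cap W(S))\le\frac{6\nu(S)}\alpha
=\frac{M\nu(S)}{(n+1)^3}.
\]
A union bound over the at most $(n+1)^3$ triples $(q,x,p)$, followed by
minimization over $x$, proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:refit}}
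\label{app:refit}

Condition on the last $n-k$ examples, which fixes $g$. For $j=1,\dots,K$ let
stratum $j$ be the set of $z$ with $(j-1)/K<g(z)\le j/K$, and put the points with
$g(z)=0$ in stratum $1$. Let $P_j$ be the probability of stratum $j$, and let
$L_j$ be the expected loss of $\rho_\lambda$ on a fresh example from it. Let $I_j$
be the set of indices $i\le k$ with $Z_i$ in stratum $j$, and let $k_j=|I_j|$.

Fix $j$. Condition further on $I_1,\dots,I_K$ and on the examples with indices
outside $I_j$, and suppose that $k_j\ge1$. The remaining $k_j$ examples are
i.i.d.\ from stratum $j$. The distribution $\rho_\lambda$ is their Gibbs posterior
for a prior that is fixed by the conditioning. Apply Theorem~\ref{thm:beta} with
$\beta=\lambda$ and $\rho=\rho_\lambda$, so that the KL term is zero. By Pinsker's
inequality, with probability at least $1-\delta/(2K)$,
\[
T_\lambda(L_j)\le\frac1{k_j}\sum_{i\in I_j}T_\lambda(u_i)+\sqrt{\frac H{2k_j}} .
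\]
Subtract $T_\lambda(j/K)$ from both sides. The slope of $T_\lambda$ lies in
$[e^{-\lambda},e^\lambda]$ and $g_i\le j/K$ for $i\in I_j$, so
\[
L_j\le\frac jK+\frac{e^{2\lambda}}{k_j}\sum_{i\in I_j}(u_i-g_i)_+
+e^\lambda\sqrt{\frac H{2k_j}} .
\]
Multiply by $k_j/k$ and sum over $j$, using $j/K\le g_i+1/K$ and
$\sum_j\sqrt{k_j}\le\sqrt{Kk}$. With probability at least $1-\delta/2$,
\[
\sum_j\frac{k_j}kL_j\le\frac1k\sum_{i\le k}g_i+\frac1K
+\frac{e^{2\lambda}}k\sum_{i\le k}(u_i-g_i)_+ +e^\lambda\sqrt{\frac{KH}{2k}} .
\]
Finally, $L(\rho_\lambda)=\sum_jP_jL_j$ exceeds the left hand side by at most
$\max_J\sum_{j\in J}(P_j-k_j/k)$, where $J$ ranges over the $2^K$ sets of strata.
By Hoeffding's inequality and a union bound, with probability at least
$1-\delta/2$ this maximum is at most
$\sqrt{\ln(2^{K+1}/\delta)/(2k)}\le\sqrt{KH/(2k)}$. \qed

\end{document}
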